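# A chord-midpoint proof that bisecting K-means and PDDP agree on a uniform ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the splitting of a data set into two clusters. For the uniform distribution on a non-circular ellipse, Savaresi and Boley showed that bisecting K-means, started from two points symmetric about the centre, multiplies the slope of its splitting line by a constant at each iteration. With one exceptional initial line, it therefore converges to the split chosen by Principal Direction Divisive Partitioning (PDDP). Their proof evaluates centroid integrals by symbolic computation. Here the behavior of both algorithms is deduced from one identity, obtained by subtracting the equation of the ellipse at the two ends of a chord. The same argument covers uniform ellipsoids of any dimension with a single longest axis.

**Keywords:** Unsupervised clustering; K-means; principal direction divisive partitioning; conjugate diameters

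## 1. Introduction and problem statement

The problem considered here is the division of a data set $M\subset\mathbb R^p$ into two clusters $M_L$ and $M_R$. Two standard methods for it are:

- *bisecting K-means* [6], which improves a split iteratively;
- *PDDP* [3], which cuts once, across the direction of largest variance.

On finite data K-means is known to converge [9], but this does not identify its limit. Savaresi and Boley [8] (see also [7]) identified the limit for the uniform distribution on an ellipse. They obtained a closed-form model of the iteration, classified its equilibria, and showed that the stable one is the PDDP split. Their derivation cuts a half-ellipse into two pieces, computes the centroid with a symbolic manipulation tool, and linearizes the resulting map. In [8] the $p$-dimensional proof is described as lengthy and is omitted.

Related results appear in the theory of principal points [5]. Tarpey, Li and Flury [11] showed that the fixed points of K-means for an elliptical distribution span principal component subspaces, and Tarpey [10] studied the iteration itself on such distributions. An exact recursion for the angle of the split is also known for mixtures of spherical Gaussians [4].

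This paper has two aims:

- to prove Propositions 1 and 2 of [8] in full, without computing a centroid or transforming the data;
- to show that the same proof works in $p$ dimensions.

The geometric ideas are classical. That the midpoints of parallel chords of an ellipse are collinear goes back to Apollonius [1]. That a centroid lies on a line bisecting such a family of chords is how Archimedes locates the centroids of triangles and parabolic segments [2]. Both facts are proved below in the form needed. The contribution is their use as a single argument for both algorithms; no priority is claimed for the statements.

Section 2 recalls the algorithms. Section 3 contains the proof for the ellipse. Section 4 treats $p$ dimensions, and Section 5 compares the proof with the other available arguments.

## 2. Bisecting K-means and PDDP

As in [8], an *infinite data set* ($N\to\infty$) means the uniform distribution on a region $M$, with sample means replaced by means over $M$. We write $\langle f\rangle$ for the mean of a function $f$ over $M$, and $w=\langle x\rangle$ for the centroid.

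**Bisecting K-means: the algorithm.**

*Step 1.* Choose $c_L\ne w$ and put $c_R=2w-c_L$.

*Step 2.* Cut $M$ along the perpendicular bisector of $c_L$ and $c_R$. Let $M_L$ and $M_R$ be the parts on the sides of $c_L$ and $c_R$.

*Step 3.* Replace $c_L,c_R$ by the centroids $w_L,w_R$ of these parts, and return to Step 2.

**PDDP: the algorithm.**

*Step 1.* Form the covariance matrix $C=\langle(x-w)(x-w)^T\rangle$.

*Step 2.* Cut $M$ along the hyperplane through $w$ orthogonal to an eigenvector of $C$ with the largest eigenvalue.

**Remarks.** The usual stopping rule of K-means ends the run when the centroids no longer change; here the sequence simply becomes constant. The eigenvector in PDDP is, for finite data, the first left singular vector of the centred data matrix. Points on the cut have measure zero, so their assignment is irrelevant.

## 3. Theoretical results for the ellipse

Let $0<a<1$, and let $M$ be the ellipse with semi-axes $a$ and $1$:

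$$x_1^2+a^2x_2^2\le a^2. \tag{1}$$

Its centroid is the origin, and its longer axis is the $x_2$-axis.

**(a) The splitting line.** Suppose that $c_R=-c_L\ne0$, as holds initially. The cut then passes through the origin, so $x\mapsto-x$ exchanges the two halves and $w_R=-w_L$. Also $w_L\neq0$, because $w_L$ lies strictly on one side of the cut. By induction, every cut passes through the origin, and *the next cut is the line through the origin perpendicular to $w_L$*.

Let $\alpha_t\in(-\pi/2,\pi/2]$ be the inclination of the cut to the $x_1$-axis at iteration $t$, with angles understood modulo $\pi$.

**(b) The chord identity.** A chord of inclination $\alpha$ with midpoint $m$ has endpoints $m\pm s(\cos\alpha,\sin\alpha)$, where $s>0$. Both endpoints satisfy (1) with equality. Subtracting the two equations and dividing by $4s$ gives

$$m_1\cos\alpha+a^2m_2\sin\alpha=0 .$$

The mean of a linear function on a segment is its value at the midpoint. Hence $x_1\cos\alpha+a^2x_2\sin\alpha$ has mean zero on every chord of inclination $\alpha$. Integrating first along these chords, we get

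$$\big\langle\, g(x)\,(x_1\cos\alpha+a^2x_2\sin\alpha)\,\big\rangle=0 \tag{2}$$

for every bounded measurable function $g$ on $M$ that is constant on each of them.

**(c) The dynamic model of K-means.** The cluster $M_L$ is a union of chords parallel to the cut. So we may take $\alpha=\alpha_t$ in (2), with $g$ the indicator of $M_L$. The result says that $w_L$ is perpendicular to the nonzero vector

$$(\cos\alpha_t,\ a^2\sin\alpha_t). \tag{3}$$

By (a), this vector is the direction of the next cut.

**(d) The principal direction.** Apply (2) first with $\alpha=0$, $g=x_2$, and then with $\alpha=\pi/4$, $g=x_2-x_1$:

$$\langle x_1x_2\rangle=0,\qquad \langle(x_2-x_1)(x_1+a^2x_2)\rangle=0 .$$

Together these give $\langle x_1^2\rangle=a^2\langle x_2^2\rangle$, so

$$C=\langle x_2^2\rangle\,\mathrm{diag}(a^2,1). \tag{4}$$

The two propositions of [8] now follow.

**Proposition 1.** *Let the data be uniformly distributed in the ellipse (1), with $0<a<1$ and $N\to\infty$. Every cut of bisecting K-means passes through the origin, and*

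$$\alpha_{t+1}=\operatorname{atan}\,(a^2\tan\alpha_t), \tag{5}$$

*where $\pi/2$ is mapped to itself. This system has exactly two equilibria:*

- *$\alpha=0$, the cut orthogonal to the longer axis, is asymptotically stable and attracts every $\alpha_0\ne\pi/2$;*
- *$\alpha=\pi/2$, the cut orthogonal to the shorter axis, is unstable.*

**Proof.** The cuts pass through the origin by (a). By (3), a vertical cut stays vertical, and the slope of any other cut is multiplied by $a^2$. This is (5). Thus, for $\alpha_0\ne\pi/2$,

$$\tan\alpha_t=a^{2t}\tan\alpha_0, \tag{6}$$

and $|\alpha_t|$ tends monotonically to $0$. So $0$ is asymptotically stable, and $\pi/2$ is the only other equilibrium. The latter is unstable, since orbits starting arbitrarily close to it tend to $0$. ∎

**Proposition 2.** *Under the same assumptions, PDDP cuts the ellipse along the line through the origin orthogonal to the longer axis.*

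**Proof.** By (4), the largest eigenvalue of $C$ is simple and has eigenvector $(0,1)^T$. ∎

The K-means cuts therefore converge to the PDDP cut unless the initial point $c_L$ lies on the $x_1$-axis. This exception has probability zero when $c_L$ is drawn from a density.

The rates found in [8] by linearization can be read from (6). The slope is multiplied by $a^2$ and its reciprocal by $1/a^2$, so these are the multipliers at the two equilibria. The time constant $-1/\log(a^2)$ is exact for the slope from the first iteration on.

## 4. Theoretical results for $p$-dimensional ellipsoids

Let $p\ge2$, and let $M$ be the ellipsoid $x^TA^{-1}x\le1$, where

$$A=\mathrm{diag}(a_1^2,\dots,a_p^2),\qquad 0<a_i<a_p=1\quad(i<p).$$

**(a) The splitting hyperplane.** As in Section 3, every cut passes through the origin, and $w_L\neq 0$ is normal to the next cut. Let $u_t$ be a normal to the cut at iteration $t$, defined up to a nonzero factor.

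**(b) The chord identity.** For a chord with endpoints $m\pm sd$, where $s>0$ and $d\ne0$, subtraction gives $d^TA^{-1}m=0$. As before,

$$\langle\, g(x)\,d^TA^{-1}x\,\rangle=0 \tag{7}$$

for every bounded measurable $g$ that is constant on each chord parallel to $d$.

**(c) The dynamic model of K-means.** Let $g$ be the indicator of $M_L$. By (7), $A^{-1}w_L$ is orthogonal to every $d$ orthogonal to $u_t$, so it is a nonzero multiple of $u_t$. We may therefore take

$$u_{t+1}=Au_t. \tag{8}$$

**(d) The principal direction.** Let $e_1,\dots,e_p$ be the coordinate vectors, and let $i\ne j$. In (7), the choice $d=e_i$, $g=x_j$ gives $\langle x_ix_j\rangle=0$. The choice $d=e_i+e_j$, $g=x_i-x_j$ then gives $\langle x_i^2\rangle/a_i^2=\langle x_j^2\rangle/a_j^2$. Hence

$$C=\langle x_p^2\rangle A. \tag{9}$$

**Proposition 3.** *Let the data be uniformly distributed in the above ellipsoid, with $N\to\infty$. Then:*

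1. *The normals to the K-means cuts are, up to scale, the power iterates $C^tu_0$. The equilibria are the hyperplanes through the origin orthogonal to eigenvectors of $A$. There are exactly $p$ of them if the semi-axes are distinct.*
2. *The PDDP cut is $x_p=0$. It is an asymptotically stable equilibrium of K-means, and every other equilibrium is unstable.*
3. *The K-means cuts converge to the PDDP cut if and only if $u_{0,p}\ne0$.*

**Proof.** Item 1 and the form of the PDDP cut follow from (8) and (9). If $u_{0,p}\ne0$, then (8) gives

$$\frac{u_{t,i}}{u_{t,p}}=a_i^{2t}\,\frac{u_{0,i}}{u_{0,p}}\qquad(i<p).$$

Each of these ratios decreases in absolute value to $0$, which proves convergence and asymptotic stability. If $u_{0,p}=0$, then $u_{t,p}=0$ for all $t$, and the cuts do not converge to $x_p=0$.

Any other equilibrium has as its normal an eigenvector with eigenvalue less than $1$, whose last coordinate is therefore zero. An arbitrarily small perturbation makes this coordinate nonzero, and the perturbed orbit converges to $x_p=0$. Such an equilibrium is thus unstable. ∎

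## 5. Concluding remarks

The chord argument can be compared with three other routes to (5).

- *Direct integration* [8] finds both coordinates of $w_L$, and their common factor then cancels. Identity (2) gives only the direction of $w_L$, which is all that the next iteration uses. No integral is evaluated, and (6) makes linearization unnecessary.
- *The theory of elliptical distributions*, the setting of [10,11], supplies the fact that the conditional mean of $x$ given $u^Tx$ is a multiple of $Cu$. This yields (8) quickly, but that fact already contains the main step and needs its own proof.
- *Stretching the ellipse to a disc* is the standard elementary device, and the closest to the present proof in length. One checks that the stretch preserves uniformity and centroids, carries the cut to the disc, locates the centroid there by symmetry, carries it back, and takes a perpendicular. The chord argument replaces this round trip by one subtraction, whose coefficients are already the direction (3) of the next cut.

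The proof also shows why the two algorithms agree: they apply the same identity with different weights. If $u$ is normal to the cut, K-means corresponds to the indicator of one side of $u^Tx=0$, while the weight $u^Tx$ produces the covariance matrix used by PDDP. Both weights are constant on chords parallel to the cut.
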